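# Beyond $\epsilon^{-4}$: Convergence of AdamW with Constant Weight Decay and a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

Zhou, Xie, Lin and Yan [1, Theorem 2] showed that AdamW finds an $\epsilon$-stationary point of its dynamically regularized loss with $O(\epsilon^{-4})$ stochastic gradients, provided that the weight decay shrinks geometrically. This paper keeps the weight decay constant and lowers the exponent. For any fixed weight decay, momentum parameter, stabilizer and batch size, moving averages of the AdamW iterates need $O(\epsilon^{-7/2})$ stochastic gradients when the Hessian is Lipschitz, with no logarithmic factor. With positive weight decay, they need $o(\epsilon^{-4})$ on every twice continuously differentiable loss. Two further theorems remove smoothness altogether.

Section 1 gives the algorithm and assumptions, and Section 2 states the results. Section 3 compares them with earlier work and explains the proof technique. Section 4 collects auxiliary lemmas, Section 5 proves the main results, and Section 6 proves the lemmas.

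## 1. Details of AdamW and Its Averaged Output

We use the conventions of [1], in which $\beta_1,\beta_2$ are the weights of the *new* gradient. Vector operations are coordinatewise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\|_v^2=\sum_i v_ix_i^2$.

**Algorithm 1: AdamW [2]**

> **Input:** $x_0\in\mathbb R^d$, step sizes $\eta_k$, $\beta_1\in(0,1]$, $\beta_2\in[0,1]$, $\delta>0$, $\lambda\ge0$. Set $m_{-1}=n_{-1}=0$ and $v_{-1}=\sqrt\delta$.
>
> For $k=0,1,\dots$:
>
> 1. Draw a stochastic gradient $g_k$ at $x_k$ from a minibatch of size $b$.
> 2. Set $m_k=(1-\beta_1)m_{k-1}+\beta_1g_k$.
> 3. Set $n_k=(1-\beta_2)n_{k-1}+\beta_2g_k^2$ and $v_k=\sqrt{n_k+\delta}$.
> 4. Set $x_{k+1}=(1-\lambda\eta_k)x_k-\eta_km_k/v_k$.

As in [1], stationarity refers to the dynamically regularized loss
$$F_k(x)=F(x)+\tfrac\lambda2\|x\|_{v_k}^2,\qquad \nabla F_k(x)=\nabla F(x)+\lambda v_k\odot x.$$
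For a window length $N$, the averaged output is $\bar x_k=\frac1N\sum_{j=k}^{k+N-1}x_j$. It is never fed back into the algorithm.

**Assumption 1.** $F$ is differentiable and $F_*=\inf F>-\infty$. Given the past, $g_k$ has mean $\nabla F(x_k)$ and total variance at most $\sigma^2/b$, where $\sigma>0$. Also, $\|g_k\|_\infty\le c_\infty$ and $\|g_k\|\le G$.

These are the oracle conditions of [1], because $G=\sqrt d\,c_\infty$ is always admissible. Put
$$c_1=\sqrt\delta,\qquad c_2=\sqrt{c_\infty^2+\delta},\qquad \kappa=c_2/c_1,\qquad M=\max\{G,c_1\lambda\|x_0\|\},$$
$$\Delta=F(x_0)-F_*+\tfrac{\lambda c_2}2\|x_0\|^2,\qquad \mathcal B=\{x:\lambda\|x\|\le2M/c_1\}.$$

**Assumption 2.** $F$ is twice continuously differentiable, and for all $x,y\in\mathcal B$,
$$\|\nabla^2F(x)\|\le L,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|\le\rho_0+\rho_1\|x-y\|.$$

Every $L$-smooth $C^2$ function satisfies this with $(\rho_0,\rho_1)=(2L,0)$. A Lipschitz Hessian corresponds to $\rho_0=0$.

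Throughout, $C$ denotes an absolute constant that may change between lines. The notation $O_*(\cdot)$ hides a constant depending only on
$$(L,G,c_\infty,\sigma,b,\delta,\lambda,\beta_1,\|x_0\|).\tag{1}$$

## 2. Main Results

### 2.1 Smooth losses

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $K\ge1$, depending only on (1), with the following property. For $0<\epsilon\le1/K$, set*
$$h=\rho_0+\kappa^{-1/4}\sqrt{\rho_1\epsilon},\qquad N=\left\lceil\frac{\kappa\sigma^2}{b\epsilon^2}\right\rceil.$$
*Run Algorithm 1 with $\eta_k=\eta$, where*
$$0<\eta\le\min\left\{\frac{c_1}{Nh},\frac\epsilon K\right\},\qquad 0\le\beta_2\le\frac{\eta\epsilon^2}K.$$
*Then for every $T\ge\max\{N,\ c_2\Delta/(\eta\epsilon^2)\}$,*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F_k(\bar x_k)\|\le C\epsilon.$$
*If $\rho_1=0$, then also $\frac1T\sum_{k<T}\mathbb E\|\nabla F_k(\bar x_k)\|^2\le C\epsilon^2$.*

**Corollary 1.** *The stochastic gradient complexity in Theorem 1 is at most*
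$$C\Delta\sigma^2\left(\frac{\kappa^2\rho_0}{\epsilon^4}+\frac{\kappa^{7/4}\sqrt{\rho_1}}{\epsilon^{7/2}}\right)+O_*\!\left(\frac{1+\Delta}{\epsilon^3}\right).\tag{2}$$
*In particular, as $\epsilon\to0$, it is:*

1. *$O(\kappa^{7/4}\Delta\sigma^2\sqrt{\rho_1}\,\epsilon^{-7/2})$ if the Hessian is $\rho_1$-Lipschitz on $\mathcal B$, with $\rho_1,\Delta>0$;*
2. *$O(\epsilon^{-3-1/(1+\theta)})$ if the Hessian is $\theta$-Hölder on $\mathcal B$, with $0<\theta\le1$;*
3. *$o(\epsilon^{-4})$ for every $C^2$ loss satisfying Assumption 1, if $\lambda>0$.*

When $\lambda>0$, the set $\mathcal B$ is compact, so the first case covers every $C^3$ loss satisfying Assumption 1.

| | Zhou et al. [1] | Theorem 1 |
|---|---|---|
| Weight decay at step $k$ | $\lambda(1-\beta_2c_\infty^2/\delta)^k$ | any constant $\lambda$ |
| Momentum parameter | $\beta_1=O(b\epsilon^2)$ | any constant $\beta_1$ |
| Point measured | $x_k$ | $\bar x_k$ |
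| Leading term, bounded Hessian | $\kappa^{5/2}\Delta\sigma^2L\epsilon^{-4}$ | $\kappa^2\Delta\sigma^2L\epsilon^{-4}$ |
| Leading term, Lipschitz Hessian | $\kappa^{5/2}\Delta\sigma^2L\epsilon^{-4}$ | $\kappa^{7/4}\Delta\sigma^2\sqrt{\rho_1}\epsilon^{-7/2}$ |

Two restrictions should be noted. The faster rate bounds the expected gradient norm, whereas [1] bounds its square. Also, $\beta_2$ must be of order $1/T$ at the shortest admissible horizon. This is the same order that the schedule of [1] needs if its weight decay is to survive until step $T$. Theorem 1 then holds at all longer horizons with the same $\beta_2$ and $\lambda$.

### 2.2 Losses without smoothness

Now let $F$ be merely differentiable and $G$-Lipschitz. Following [3], use $\eta_k=\eta s_k$, where $s_k$ is an independent exponential variable of mean one, drawn after $g_k$. For $0\le j\le k$, write
$$q=1-\beta_1,\qquad \omega_k=1-q^{k+1},\qquad p_{k,j}=\frac{\beta_1q^{k-j}}{\omega_k},\qquad R_k^2=\sum_{j=0}^kp_{k,j}\|x_j-x_k\|^2.$$
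The relaxed Goldstein criterion of [3] asks for a small average gradient over points with small mean square spread.

**Theorem 2.** *Let Assumption 1 hold and let $F$ be $G$-Lipschitz. There is $K$, depending only on $(G,c_\infty,\delta,\lambda,\|x_0\|)$, with the following property. Given $0<\epsilon\le M/2$ and a radius $\tau>0$ with $\lambda c_2\tau\le\epsilon$, choose*
$$\beta_1=\frac{\epsilon^2}{\kappa^2M^2},\qquad \eta=\frac{\beta_1\tau\sqrt{c_1c_2}}\epsilon,\qquad \beta_2\le\frac{\epsilon^2\min\{\eta,\beta_1\}}K.$$
*For every $T\ge\max\{\kappa^{5/2}M^2\Delta/(\tau\epsilon^3),\ (\kappa M/\epsilon)^3\}$,*
$$\frac1T\sum_{k<T}\mathbb E\Big\|\sum_{j\le k}p_{k,j}\nabla F_k(x_j)\Big\|\le C\epsilon,\qquad \frac1T\sum_{k<T}\mathbb ER_k^2\le C\tau^2.$$

If $F$ is $L$-smooth, the choice $\tau=\epsilon/(L+\lambda c_2)$ gives $\frac1T\sum_k\mathbb E\|\nabla F_k(x_k)\|\le C\epsilon$ after $O(\epsilon^{-4})$ steps. For $\lambda=0$, the same argument handles unbounded noise and bias correction.

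**Theorem 3.** *Let $F$ be differentiable, $G$-Lipschitz and bounded below. Suppose that, given the past, $g_k$ is unbiased and has second moment at most $G^2$. Put $\Gamma=\sqrt d\,G$ and $c=G/\sqrt d$. For $0<\epsilon\le\Gamma/2$ and $\tau>0$, run bias-corrected Adam,*
$$x_{k+1}=x_k-\eta s_k\frac{m_k/\omega_k}{\sqrt{n_k/\omega_k}+c},\qquad \beta_1=\beta_2=\frac{\epsilon^2}{\Gamma^2},\qquad \eta=\tau\sqrt{\beta_1/d}.$$
*With $\Delta=F(x_0)-F_*$, every $T\ge\max\{\sqrt d\,\Delta\Gamma^2/(\tau\epsilon^3),\ (\Gamma/\epsilon)^3\}$ satisfies*
$$\frac1T\sum_{k<T}\mathbb E\Big\|\sum_{j\le k}p_{k,j}\nabla F(x_j)\Big\|_1\le C\epsilon,\qquad \frac1T\sum_{k<T}\mathbb ER_k^2\le C\tau^2.$$

## 3. Discussion on Earlier Work and the Proof Technique

**AdamW.** Li, Dong and Lin [4] proved an $O(\sqrt d\,T^{-1/4})$ rate in $\ell_1$ norm without bounded gradients. Their complexity still has exponent four, and they require $\lambda=O(\sqrt d\,T^{-3/4})$. Xie and Li [5] characterize the limit of full-batch AdamW with constant weight decay, assuming that it converges. We know of no earlier bound below $\epsilon^{-4}$ for stochastic AdamW with a fixed positive weight decay.

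**The exponent $7/2$.** Under a Lipschitz Hessian, this exponent is attained by normalized SGD with extrapolated gradients [6], by restarted Adan [7], by online-to-nonconvex methods [3], [8], [9], and by clipped Adam [10]. None of these is AdamW. Under a variance bound alone, the exponent is optimal for stochastic gradient oracles; see [11] and the discussion in [9]. That lower bound is not stated for bounded stochastic gradients or for the loss $F_k$, so we do not claim a matching lower bound in the exact class of Theorem 1.

**Nonsmooth losses.** For unclipped, bias-corrected Adam with exponential step scaling, Liu [12] obtains complexity $O(\epsilon^{-13/2})$ at radius $\tau\asymp\sqrt\epsilon$. He asks whether the $O(\epsilon^{-7/2})$ bound of clipped Adam [10] is attainable. Theorem 3 attains this exponent, improving the rate from $T^{-2/13}$ to $T^{-2/7}$. It uses a tuned stabilizer, whereas [12] allows an arbitrarily small one and also treats heavy tails. Our $\Gamma$ replaces the sum of the coordinatewise gradient scales in [10], [12]; the two have the same order when these scales are comparable.

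**Proof technique.** A one-step descent inequality, as in [1], charges for noise in proportion to the largest curvature. This forces $\eta=O(\epsilon^2)$. Theorem 1 allows $\eta\asymp\epsilon^{3/2}$. At this step size, even a noisy quadratic has gradients of order $\sqrt\eta\gg\epsilon$ at the individual iterates, which is why we average.

The closest argument is that of Fang, Lin and Zhang [13] for SGD. They stop when the iterates leave a ball, split a local quadratic model by the sign of its curvature, and apply concentration inequalities. This gives $\widetilde O(\epsilon^{-7/2})$, together with a second-order guarantee that we do not pursue. We borrow their quadratic model and spectral splitting.

The new step is to renew the model at *random* times, at a rate tied to the speed of the drift. The expected cost of renewal is then absorbed by the descent. Consequently, we need only time-averaged moments of the noise, and no union bound. A quartic potential supplies the critical moment; it is an elementary discrete counterpart of stochastic maximal regularity [14]. The renewals exist only in the analysis.

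Theorems 2 and 3 combine the exponential scaling identity of [3] with a kinetic energy estimate.

## 4. Auxiliary Lemmas

**Lemma 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$c_1\le v_{k,i}\le c_2,\qquad \|m_k\|\le G,\qquad \|v_k-v_{k-1}\|_\infty\le\frac{\beta_2c_\infty^2}{2c_1}.$$
*If $\eta_k=\eta$ and $\eta\lambda\le1$, then $\lambda\|x_k\|\le M/c_1$. If $\eta_k=\eta s_k$ and $\eta\lambda\le1/2$, then $\lambda^2\mathbb E\|x_k\|^2\le M^2/c_1^2$.*

Section 6.1 contains the proof.

### 4.1 The frozen quadratic model

In Sections 4.1 and 4.2, assume the setting of Theorem 1 and let the algorithm run indefinitely. Define
$$\nu=\frac\epsilon{\sqrt{c_2}},\qquad r=\eta N\nu,\qquad \gamma=\frac{1-\beta_1}{\beta_1},\qquad z_k=x_k-\eta\gamma\frac{m_{k-1}}{v_{k-1}}.$$
Here $z_k$ is the usual virtual iterate of momentum methods. The condition $\eta Nh\le c_1$ implies
$$\rho_0\le c_1\nu/r,\qquad \rho_1\le c_1^{3/2}\nu/r^2.\tag{3}$$

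Fix an *anchor* time $t\ge0$ and put $V=\operatorname{diag}(v_{t-1})$. Let $Q$ be the second-order Taylor polynomial at $0$ of
$$\phi(y)=F_{t-1}(z_t+V^{-1/2}y),$$
and let $H=\nabla^2Q$. These objects are determined before $g_t$ is drawn. For $k\ge t$, set
$$y_k=V^{1/2}(z_k-z_t),\qquad \xi_k=V^{-1/2}(g_k-\nabla F(x_k)),\qquad \alpha_k=1+\frac{k-t}N.$$
Define $e_k$ by
$$y_{k+1}=y_k-\eta\big(\nabla Q(y_k)+\xi_k+e_k\big).\tag{4}$$
We write $\mathbb E_k$ for expectation conditional on everything drawn before $g_k$.

**Lemma 2.** *If $K$ is large enough in terms of (1), then $N\ge2$, all $x_k,z_k$ lie in $\mathcal B$, and the following hold for all $k\ge t$.*

*(a) $\eta\|H\|\le\frac12$, $\ \|y_{k+1}-y_k\|\le r$, and $\|z_k-x_k\|\le r/\sqrt{c_1}$.*

*(b) $\mathbb E_k\xi_k=0$, $\ \mathbb E_k\|\xi_k\|^2\le N\nu^2$, $\ \eta\|\xi_k\|\le r$, and $\eta^2\|H\|\|\xi_k\|^2\le r\nu$.*

*(c) $\|e_k\|\le\nu\big[\alpha_k+(1+\|y_k\|/r)^2\big]$.*

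*(d) $F_k(z_{k+1})\le Q(y_{k+1})+r\nu\big[\alpha_k+(1+\|y_{k+1}\|/r)^3\big]$.*

*(e) $\|\eta^{-1}V(z_{k+1}-z_k)+g_k+\lambda v_j\odot x_k\|\le\epsilon\alpha_k$ whenever $j\ge0$ and $|j-k|\le N$.*

Section 6.2 contains the proof.

Let $\Pi$ be the orthogonal projection onto the positive eigenspace of $H$, and put $H_+=H\Pi$. Separate the noise from the drift by defining
$$\zeta_t=0,\qquad \zeta_{k+1}=(I-\eta H_+)\zeta_k-\eta\xi_k,\qquad X_k=\zeta_k^\top H_+\zeta_k,$$
$$w_k=y_k-\Pi\zeta_k,\qquad a_k=\nabla Q(w_k)+e_k,\qquad \ell_k=\eta\|a_k\|,\qquad S_k=\sum_{j=t}^{k-1}\ell_j.$$
Since $\nabla Q(y_k)=\nabla Q(w_k)+H_+\zeta_k$, Eqn. (4) gives
$$y_{k+1}-y_k=-\eta a_k+\zeta_{k+1}-\zeta_k,\qquad w_{k+1}-w_k=-\eta a_k-\eta(I-\Pi)\xi_k.\tag{5}$$
In particular, $\|y_k\|\le S_k+\|\zeta_k\|$.

### 4.2 Random renewal of the anchor

We now choose anchors $t(k)\le k$, starting with $t(0)=0$. From here on, every quantity with index $k$ uses the anchor $t(k)$. A prime denotes the value at time $k+1$ computed with that *same* anchor. For example, $S_k'=S_k+\ell_k$.

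Put $Z_k=r+\|\zeta_k'\|$. Lemma 2(a),(b) and Eqn. (5) give
$$\|\zeta_k\|\le2Z_k,\qquad \ell_k\le3Z_k,\qquad X_k'\le2X_k+2r\nu.\tag{6}$$
Therefore
$$\pi_k=\frac1N+\frac{\ell_k}{8Z_k}$$
lies in $[1/N,1]$. Let $U_0,U_1,\dots$ be independent uniform variables on $[0,1]$, independent of the algorithm, and put $I_k=\mathbf 1\{U_k\le\pi_k\}$. Set $t(k+1)=k+1$ if $I_k=1$, and $t(k+1)=t(k)$ otherwise. Thus
$$\zeta_{k+1}=(1-I_k)\zeta_k',\qquad S_{k+1}=(1-I_k)S_k'.$$
We include $U_0,\dots,U_{k-1}$ in the conditioning of $\mathbb E_k$. By independence, Lemma 2(b) remains valid.

For a random sequence $(Y_k)$, define its discounted average by
$$\mathbb A[Y_k]=\frac1T\sum_{k\ge0}\Big(1-\frac1T\Big)^k\mathbb EY_k.$$
All sequences used below have deterministic bounds polynomial in $k$, so these sums converge absolutely. Summation by parts gives
$$\mathbb A[Y_{k+1}-Y_k]=\frac{\mathbb A[Y_{k+1}]-\mathbb EY_0}T.\tag{7}$$
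This is nonnegative when $Y_k\ge0$ and $Y_0=0$. Since $T\ge N\ge2$, nonnegative sequences also satisfy
$$\frac1T\sum_{k<T}\mathbb EY_k\le4\mathbb A[Y_k],\qquad \mathbb A[Y_{k+j}]\le4\mathbb A[Y_k]\quad(0\le j\le N).\tag{8}$$
The key quantity is the normalized mean square drift
$$D=\mathbb A[\|a_k\|^2]/\nu^2<\infty.$$

**Lemma 3.** *For all $k$, we have $\mathbb E\alpha_k^6\le C$ and $\mathbb EZ_k^{10}\le Cr^{10}$. Moreover,*
$$\mathbb A[X_k^2]\le C(r\nu)^2,\qquad \mathbb A[(S_k')^6]\le Cr^6\sqrt D.$$

Section 6.3 contains the proof.

### 4.3 Exponentially scaled steps

In the next two lemmas, $F$ is differentiable and $G$-Lipschitz. Given the past, $g_k$ is unbiased with second moment at most $G^2$. We write $\beta=\beta_1$ and assume $\beta\le1/2$.

**Lemma 4.** *Let $v_k$ be determined by $g_0,\dots,g_k$ and have a positive deterministic lower bound. If $\lambda>0$, assume that it also has a deterministic upper bound. Suppose that $\eta\lambda\le1/2$ and*
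$$x_{k+1}=x_k-\eta s_ku_k/v_k,\qquad u_k=m_k+\lambda v_k\odot x_k.$$
*Put $\tilde u_k=m_{k+1}+\lambda v_k\odot x_{k+1}$ and $\tilde g_k=g_{k+1}+\lambda v_k\odot x_{k+1}$. Then*
$$\mathbb E\Big[F_k(x_{k+1})+\frac\eta{2q\beta}\|\tilde u_k\|_{1/v_k}^2\Big]\le\mathbb E\Big[F_k(x_k)+\frac{\eta q}{2\beta}\|u_k\|_{1/v_k}^2+2\eta\beta\|\tilde g_k\|_{1/v_k}^2\Big].$$

**Lemma 5.** *If $T\ge\beta^{-3/2}$, then*
$$\frac1T\sum_{k<T}\mathbb E\Big\|\sum_{j\le k}p_{k,j}\nabla F(x_j)-m_k\Big\|\le2G\sqrt\beta,\qquad \sum_{k<T}R_k^2\le\frac2{\beta^2}\sum_{k<T}\|x_{k+1}-x_k\|^2.$$

Estimates like Lemma 5 are standard in [3], [10], [12]. Both lemmas are proved in Section 6.4.

## 5. Proof of the Main Results

### 5.1 Proof of Theorem 1

*Proof.* Use the potential $P_k=Q(w_k)$, with anchor $t(k)$, and put $P_k'=Q(w_k')$. Then $P_0=F_{-1}(x_0)\le F_*+\Delta$. Also, $P_{k+1}=P_k'$ if $I_k=0$, while $P_{k+1}=F_k(z_{k+1})$ if $I_k=1$.

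**Step 1. Descent between renewals.** Expanding the quadratic along Eqn. (5),
$$\begin{aligned}
P_k'-P_k
&\overset{①}{\le}-\eta\langle\nabla Q(w_k),a_k+(I-\Pi)\xi_k\rangle+\frac{\eta^2}2a_k^\top H_+a_k\\
&\overset{②}{\le}-\frac\eta2\|a_k\|^2+\eta\|e_k\|^2-\eta\langle\nabla Q(w_k),(I-\Pi)\xi_k\rangle.
\end{aligned}\tag{9}$$
Here ① uses $H\preceq H_+$ and $H_+(I-\Pi)=0$. For ②, substitute $\nabla Q(w_k)=a_k-e_k$ and use $\langle e_k,a_k\rangle\le\|e_k\|^2+\frac14\|a_k\|^2$ and $\eta\|H\|\le\frac12$. The last term in (9) has mean zero, since $Q,\Pi,w_k$ are known before $g_k$ is drawn.

**Step 2. Cost of a renewal.** Since $y_k'=w_k'+\Pi\zeta_k'$,
$$Q(y_k')=P_k'+\langle\Pi\nabla Q(w_k'),\zeta_k'\rangle+\tfrac12X_k'.$$
By Eqn. (5),
$$\Pi\nabla Q(w_k')=(\Pi-\eta H_+)a_k-\Pi e_k,$$
whose norm is at most $\|a_k\|+\|e_k\|$.

Define $B_k=\alpha_k+(S_k'+2Z_k)/r$. By (6), each of $1+\|y_k\|/r$, $1+\|y_k'\|/r$ and $2Z_k/r$ is at most $B_k$. Lemma 2(c) thus gives $\|e_k\|\le2\nu B_k^2$. Lemma 2(d) and Eqn. (6) now yield
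$$F_k(z_{k+1})\le P_k'+J_k,\qquad J_k=Z_k\|a_k\|+W_k,\qquad W_k=4r\nu B_k^3+X_k.$$
Considering both values of $I_k$, and using $F_k\ge F_*$, we obtain
$$F_*-J_k\le P_{k+1}\le P_k'+I_kJ_k.\tag{10}$$

**Step 3. The drift is small on average.** The lower bound in (10), Eqn. (7), and $T\ge N$ give
$$\mathbb A[P_{k+1}-P_k]\ge-\frac\Delta T-\frac{\mathbb A[J_k]}N.$$
Since $J_k$ and $\pi_k$ do not depend on $U_k$, we have $\mathbb E[I_kJ_k]=\mathbb E[\pi_kJ_k]$. Combining (9) with the upper bound in (10) therefore gives
$$\frac\eta2\mathbb A[\|a_k\|^2]\le\frac\Delta T+\eta\mathbb A[\|e_k\|^2]+\mathbb A\Big[\Big(\frac2N+\frac{\eta\|a_k\|}{8Z_k}\Big)J_k\Big].$$
As $Z_k\ge r$,
$$\Big(\frac2N+\frac{\eta\|a_k\|}{8Z_k}\Big)J_k\le\frac\eta8\|a_k\|^2+\frac{2Z_k\|a_k\|+2W_k}N+\frac{\eta\|a_k\|W_k}{8r}.$$
Divide by $\eta\nu^2$, and use $1/N=\eta\nu/r$ and $\Delta\le\eta T\nu^2$. This leaves
$$\frac38D\le1+4\mathbb A[B_k^4]+\mathbb A\Big[2\frac{Z_k}r\frac{\|a_k\|}\nu+2\frac{W_k}{r\nu}+\frac18\frac{\|a_k\|}\nu\frac{W_k}{r\nu}\Big].$$
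Lemma 3 gives
$$\mathbb A[B_k^6]+\mathbb A\big[(W_k/(r\nu))^2\big]\le C(1+\sqrt D).$$
By Cauchy–Schwarz and $B_k\ge1$, we conclude that $D\le C(1+D^{1/2}+D^{3/4})$. Since $D$ is finite,
$$D\le C.\tag{11}$$

**Step 4. The iterates move little within a window.** For $0\le n\le N$, define
$$\Lambda_{k,n}=\|\zeta_k\|+\|\zeta_{k+n}\|+\sum_{j=k}^{k+N-1}(\ell_j+I_jZ_j).$$
Write $V_t=\operatorname{diag}(v_{t-1})$, and let $A_t$ be any matrix indexed by the anchor. By construction,
$$A_{t(j)}\zeta_j'=A_{t(j+1)}\zeta_{j+1}+I_jA_{t(j)}\zeta_j'.$$
Multiply the first identity of (5) by $A_{t(j)}$ and sum. The noise terms telescope except at renewals, so
$$\Big\|\sum_{j=k}^{k+n-1}A_{t(j)}(y_j'-y_j)\Big\|\le\Lambda_{k,n}\sup_t\|A_t\|.$$
The choices $A_t=V_t^{-1/2}$ and $A_t=V_t^{1/2}$ give
$$\|z_{k+n}-z_k\|\le\frac{\Lambda_{k,n}}{\sqrt{c_1}},\qquad \Big\|\sum_{j=k}^{k+N-1}V_{t(j)}(z_{j+1}-z_j)\Big\|\le\sqrt{c_2}\,\Lambda_{k,N}.\tag{12}$$

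To bound $\Lambda_{k,n}$, write $I_jZ_j=\pi_jZ_j+(I_j-\pi_j)Z_j$. The first part equals $Z_j/N+\ell_j/8$. The second parts are martingale differences, with second moments at most
$$\mathbb E[\pi_jZ_j^2]\le\mathbb E[2Z_j^2/N+N\ell_j^2].$$
Apply Cauchy–Schwarz to the first parts and orthogonality to the second. With Lemma 3, this gives
$$\mathbb E\Lambda_{k,n}^2\le Cr^2+CN\sum_{j=k}^{k+N-1}\mathbb E\ell_j^2.$$
Since $\mathbb A[\ell_k^2]=Dr^2/N^2$, Eqns. (8) and (11) imply
$$\mathbb A[\Lambda_{k,n}^2]\le Cr^2\qquad(0\le n\le N).\tag{13}$$

**Step 5. Stationarity of the averaged output.** In this step, sums over $j$ run from $k$ to $k+N-1$. Lemma 2(e) and Eqn. (12) give
$$\Big\|\frac1N\sum_j\nabla F_k(x_j)\Big\|\le\epsilon\frac{\Lambda_{k,N}}r+\Big\|\frac1N\sum_j(g_j-\nabla F(x_j))\Big\|+\frac\epsilon N\sum_j\alpha_j.$$
The middle term has second moment at most $\sigma^2/(bN)\le\epsilon^2$. By (13) and Lemma 3,
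$$\mathbb A\Big[\Big\|\frac1N\sum_j\nabla F_k(x_j)\Big\|^2\Big]\le C\epsilon^2.\tag{14}$$

Let $\Sigma_k^2=\frac1N\sum_j\|x_j-\bar x_k\|^2$. This is at most $\frac1N\sum_j\|x_j-x_k\|^2$. Thus Lemma 2(a) and Eqns. (12), (13) imply $\mathbb A[\Sigma_k^2]\le Cr^2/c_1$.

Expand each gradient around $\bar x_k\in\mathcal B$. The linear terms cancel, and the regularizer has no remainder. Hence
$$\Big\|\nabla F_k(\bar x_k)-\frac1N\sum_j\nabla F_k(x_j)\Big\|\le\rho_0\Sigma_k+\frac{\rho_1}2\Sigma_k^2.\tag{15}$$
By (3) and $\sqrt{c_1}\nu\le\epsilon$,
$$\mathbb A[\rho_0^2\Sigma_k^2]\le C\epsilon^2,\qquad \mathbb A[\rho_1\Sigma_k^2]\le C\epsilon.$$
Together with (8), (14) and (15), these prove both assertions. □

### 5.2 Proof of Corollary 1

*Proof.* Choose the largest admissible $\eta$ and the smallest admissible $T$. The outputs need fewer than $2T$ iterations. Since $N\ge2$, we have $Nb\le2\kappa\sigma^2/\epsilon^2$. Substituting this into
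$$T\le1+N+\frac{c_2\Delta}{\epsilon^2}\Big(\frac{Nh}{c_1}+\frac K\epsilon\Big)$$
gives (2). Case 1 follows by taking $\rho_0=0$.

For case 2, let $A>0$ be a Hölder constant and put $s=(\epsilon/A)^{1/(1+\theta)}$. For all $u\ge0$, we have $Au^\theta\le As^\theta+As^{\theta-1}u$. Thus $\rho_0=\epsilon/s$ and $\rho_1=\epsilon/s^2$ are admissible. Insert these into (2), recalling that $K$ does not depend on $\rho_0,\rho_1$.

For case 3, the Hessian is bounded and uniformly continuous on the compact set $\mathcal B$. Every $\rho_0>0$ therefore admits a finite $\rho_1$. Multiply (2) by $\epsilon^4$, let $\epsilon\to0$, and then let $\rho_0\to0$. □

### 5.3 Proof of Theorem 2

*Proof.* Write $\beta=\beta_1$. The parameters satisfy
$$\eta\lambda\le\beta\le\tfrac14,\qquad T\ge\beta^{-3/2},\qquad \frac\Delta{\eta T}\le\frac{\epsilon^2}{c_2}.$$
Define $\mathcal E_k=F_k(x_k)+\frac\eta{2\beta}\|u_k\|_{1/v_k}^2$. Note that
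$$\|m+\lambda v\odot x\|_{1/v}^2=\|m\|_{1/v}^2+2\lambda\langle m,x\rangle+\lambda^2\|x\|_v^2.$$
By Lemma 1, replacing $v_{k+1}$ by $v_k$ in $\mathcal E_{k+1}$ changes its expectation by at most $K_0\beta_2(1+\eta/\beta)$. Here $K_0$ depends only on $(G,c_\infty,\delta,\lambda,\|x_0\|)$. For $K\ge2K_0c_2$, this change is at most $\eta\epsilon^2/c_2$.

Lemma 1 also gives $\mathbb E\|\tilde g_k\|_{1/v_k}^2\le4\kappa M^2/c_1=4\epsilon^2/(\beta c_2)$. Lemma 4 therefore yields
$$\mathbb E\mathcal E_{k+1}\le\mathbb E\mathcal E_k-\frac\eta2\mathbb E\|u_k\|_{1/v_k}^2+\frac{9\eta\epsilon^2}{c_2}.$$
Initially,
$$\mathcal E_0-F_*\le\Delta+\frac\eta\beta\Big(\frac{\beta^2G^2}{c_1}+\lambda^2c_2\|x_0\|^2\Big)\le3\Delta+\frac{\eta\epsilon^2}{c_2}.$$
Summing and using $\mathcal E_T\ge F_*$, we obtain
$$\frac1T\sum_{k<T}\mathbb E\|u_k\|_{1/v_k}^2\le\frac{26\epsilon^2}{c_2}.\tag{16}$$
Since $\mathbb Es_k^2=2$, the average of $\mathbb E\|x_{k+1}-x_k\|^2$ is at most $52\eta^2\epsilon^2/(c_1c_2)=52\beta^2\tau^2$. Lemma 5 gives the bound on $R_k^2$.

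Finally,
$$\Big\|\sum_jp_{k,j}\nabla F_k(x_j)\Big\|\le\|u_k\|+\Big\|\sum_jp_{k,j}\nabla F(x_j)-m_k\Big\|+\lambda c_2R_k.$$
Each term has average expectation at most $C\epsilon$, by (16), Lemma 5 and $\lambda c_2\tau\le\epsilon$, respectively. □

### 5.4 Proof of Theorem 3

*Proof.* Write $\beta=\beta_1=\beta_2$. The update has the form of Lemma 4 with $\lambda=0$ and $v_k=\sqrt{\omega_kn_k}+\omega_kc$. Since $n_{k+1}\ge qn_k$ and $\omega_{k+1}=q\omega_k+\beta$,
$$\frac{v_{k+1}}{v_k}\ge\sqrt{\frac{q\omega_{k+1}}{\omega_k}}=q\Big(1-\frac\beta{\omega_{k+1}}\Big)^{-1/2}\ge q\Big(1+\frac\beta{2\omega_{k+1}}\Big).$$
Put $A_k=\mathbb E\|m_k\|_{1/v_k}^2$. Using $v_k\ge\omega_kc$ and $G^2/c=\Gamma$ in Lemma 4,
$$\mathbb EF(x_{k+1})+\frac\eta{2\beta}A_{k+1}+\frac{\eta A_{k+1}}{4\omega_{k+1}}\le\mathbb EF(x_k)+\frac\eta{2\beta}A_k+\frac{2\eta\beta\Gamma}{\omega_k}.$$
We have $1/\omega_k\le1+1/((k+1)\beta)$ and $T\ge\beta^{-3/2}$. Hence
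$$\sum_{k<T}\frac1{\omega_k}\le T+T^{2/3}(1+\log T)\le4T.$$
Also, $A_0\le\beta\Gamma$, $\omega_0=\beta$ and $\Delta/(\eta T)\le\beta\Gamma$. Summing the energy inequality gives
$$\frac1T\sum_{k<T}\frac{A_k}{\omega_k}\le C\beta\Gamma.\tag{17}$$

Since $\mathbb E\|v_k\|_1\le\sqrt d\,G+dc=2\Gamma$, Cauchy–Schwarz and (17) bound the average of $\mathbb E\|m_k\|_1$ by $C\Gamma\sqrt\beta=C\epsilon$. Lemma 5 adds at most $2\sqrt d\,G\sqrt\beta=2\epsilon$, which proves the gradient bound.

Finally, $\mathbb E\|x_{k+1}-x_k\|^2\le2\eta^2A_k/(\omega_kc)$. By (17), its average is at most $C\eta^2\beta d=C\beta^2\tau^2$. The second part of Lemma 5 gives the spread bound. □

## 6. Proofs of Auxiliary Lemmas

### 6.1 Proof of Lemma 1

*Proof.* Convexity gives $\|m_k\|\le G$ and $0\le n_{k,i}\le c_\infty^2$. Moreover,
$$|v_{k,i}-v_{k-1,i}|=\frac{\beta_2|g_{k,i}^2-n_{k-1,i}|}{v_{k,i}+v_{k-1,i}}\le\frac{\beta_2c_\infty^2}{2c_1}.$$
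The bounds on $x_k$ are trivial if $\lambda=0$. Otherwise, put $\theta=\eta\lambda$ and $p=-m_k/(\lambda v_k)$, so that $\lambda\|p\|\le M/c_1$. For constant steps, $x_{k+1}=(1-\theta)x_k+\theta p$. For exponential steps,
$$\mathbb E_{s_k}\|x_{k+1}\|^2=(1-\theta)\|x_k\|^2+\theta\|p\|^2-\theta(1-2\theta)\|p-x_k\|^2.$$
Both bounds follow by induction. □

### 6.2 Proof of Lemma 2

*Proof.* The parameter choices imply
$$N=O_*(\epsilon^{-2}),\qquad \beta_2N=O_*(\eta),\qquad N\nu^2\ge\frac{\sigma^2}{bc_1}.$$
Consequently, the quantities
$$\eta,\qquad \frac\eta\nu,\qquad \frac\eta r,\qquad \frac{\eta^2}{r\nu},\qquad \frac{\beta_2N}{r\nu},\qquad \frac1N\tag{18}$$
are all $O_*(1/K)$. We choose $K$ to absorb the finitely many $O_*$ constants below.

Lemma 1 gives $\|z_k-x_k\|=O_*(\eta)$, and hence $x_k,z_k\in\mathcal B$. Since $m_k+\gamma(m_k-m_{k-1})=g_k$,
$$-\frac{z_{k+1}-z_k}\eta=\frac{g_k}{v_k}+\lambda x_k+\gamma m_{k-1}\odot\Big(\frac1{v_k}-\frac1{v_{k-1}}\Big).\tag{19}$$
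Thus $\|y_{k+1}-y_k\|=O_*(\eta)$. We also have
$$\|H\|\le L/c_1+\lambda,\qquad \|\xi_k\|\le2G/\sqrt{c_1},\qquad \mathbb E_k\|\xi_k\|^2\le\sigma^2/(bc_1).$$
Together with (18) and unbiasedness, these prove (a) and (b).

For $|j-k|\le N$, Lemma 1 gives $\|v_j-v_{t-1}\|_\infty=O_*(\beta_2N\alpha_k)$. Multiplying (19) by $V$ therefore yields
$$-\eta^{-1}V(z_{k+1}-z_k)=g_k+\lambda Vx_k+O_*(\eta\alpha_k).\tag{20}$$
Replacing $Vx_k$ by $v_j\odot x_k$ makes an error of the same order. This proves (e).

Next,
$$g_k+\lambda Vx_k=V^{1/2}\xi_k+\nabla F_{t-1}(z_k)+O_*(\eta).$$
Comparing (20) with (4), and using (18), we find
$$\|e_k\|\le\nu\alpha_k+\|\nabla\phi(y_k)-\nabla Q(y_k)\|.$$
Similarly,
$$|F_k(z_{k+1})-\phi(y_{k+1})|\le\tfrac\lambda2\|z_{k+1}\|^2\|v_k-v_{t-1}\|_\infty=O_*(\beta_2N\alpha_k),$$
which is at most $r\nu\alpha_k$ by (18).

Whenever $z_t+V^{-1/2}y\in\mathcal B$, Assumption 2 and Eqn. (3) give
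$$\|\nabla^2\phi(y)-H\|\le\frac{\rho_0}{c_1}+\frac{\rho_1\|y\|}{c_1^{3/2}}\le\frac\nu r\Big(1+\frac{\|y\|}r\Big).$$
Since $\mathcal B$ is convex, we may integrate along the segment from $0$ to $y$. This gives
$$\|\nabla\phi(y)-\nabla Q(y)\|\le\nu(1+\|y\|/r)^2,\qquad |\phi(y)-Q(y)|\le r\nu(1+\|y\|/r)^3.$$
Parts (c) and (d) follow. □

### 6.3 Proof of Lemma 3

*Proof.* **Step 1. Age of the anchor.** Each renewal has conditional probability at least $1/N$. Therefore $\mathbb P(k-t(k)\ge j)\le(1-1/N)^j$, which implies $\mathbb E\alpha_k^6\le C$.

**Step 2. Size of the noise.** The Hessian of $x\mapsto\|x\|^{10}$ has norm $90\|x\|^8$. Expand this function around $(I-\eta H_+)\zeta_k$. By Lemma 2(b), the linear term has conditional mean zero, and
$$\mathbb E_k\|\zeta_k'\|^{10}\le\|\zeta_k\|^{10}+\frac{45r^2}N(\|\zeta_k\|+r)^8\le\Big(1+\frac1{2N}\Big)\|\zeta_k\|^{10}+\frac{Cr^{10}}N.$$
The last step is Young's inequality. Since $\pi_k\ge1/N$,
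$$\mathbb E\|\zeta_{k+1}\|^{10}\le\Big(1-\frac1N\Big)\mathbb E\|\zeta_k'\|^{10}\le\Big(1-\frac1{2N}\Big)\mathbb E\|\zeta_k\|^{10}+\frac{Cr^{10}}N.$$
Starting from $\zeta_0=0$, induction gives $\mathbb E\|\zeta_k\|^{10}\le Cr^{10}$. Hence $\mathbb EZ_k^{10}\le Cr^{10}$.

**Step 3. Energy of the noise.** Work in an orthonormal eigenbasis of the current $H_+$, with eigenvalues $h_i\ge0$. Define
$$\Psi(x)=\sum_{i,j}\min\{h_i,h_j\}\,x_i^2x_j^2.$$
Because $1-(1-\eta h_i)^2(1-\eta h_j)^2\ge\eta\max\{h_i,h_j\}$,
$$\Psi((I-\eta H_+)x)\le\Psi(x)-\eta(x^\top H_+x)^2.\tag{21}$$
For every vector $p$,
$$\begin{aligned}
p^\top\nabla^2\Psi(x)p
&=\sum_{i,j}\min\{h_i,h_j\}\big(2p_i^2x_j^2+2x_i^2p_j^2+8x_ip_ix_jp_j\big)\\
&\overset{①}{\le}12\sum_{i,j}\min\{h_i,h_j\}p_i^2x_j^2\le12\|p\|^2\,x^\top H_+x,
\end{aligned}\tag{22}$$
where ① uses $2|x_ip_ix_jp_j|\le p_i^2x_j^2+x_i^2p_j^2$ and symmetry.

On the segment from $(I-\eta H_+)\zeta_k$ to $\zeta_k'$, Lemma 2(b) gives $x^\top H_+x\le2X_k+2r\nu$. Also, $\eta^2\mathbb E_k\|\xi_k\|^2\le\eta r\nu$. Taylor's formula with (21) and (22) now yields
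$$\begin{aligned}
\mathbb E_k\Psi(\zeta_k')&\le\Psi(\zeta_k)-\eta X_k^2+12\eta r\nu(X_k+r\nu)\\
&\le\Psi(\zeta_k)-\frac\eta2X_k^2+84\eta(r\nu)^2.
\end{aligned}$$
Let $\psi_k$ denote $\Psi(\zeta_k)$ computed with anchor $t(k)$. Then $\psi_0=0$ and $\psi_{k+1}=(1-I_k)\Psi(\zeta_k')$, so $0\le\psi_{k+1}\le\Psi(\zeta_k')$. Applying (7) to $\psi_k$ proves $\mathbb A[X_k^2]\le168(r\nu)^2$.

**Step 4. Length of the drift path.** Since $(S_k')^6-S_k^6\le6(S_k')^5\ell_k$,
$$(1-\pi_k)(S_k')^6\le S_k^6-\frac{(S_k')^6}N+\ell_k(S_k')^5\Big(6-\frac{S_k'}{8Z_k}\Big).$$
The last term is nonpositive unless $S_k'\le48Z_k$, so it is always at most $C\ell_kZ_k^5$. The left side has expectation $\mathbb ES_{k+1}^6$. Eqn. (7), Cauchy–Schwarz and Step 2 give
$$\mathbb A[(S_k')^6]\le CN\,\mathbb A[\ell_kZ_k^5]\le CN\eta\nu\sqrt D\,r^5=Cr^6\sqrt D.\qquad\square$$

### 6.4 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* For an exponential variable $s$, integration by parts gives
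$$\mathbb E_s[F_k(x+sp)-F_k(x)]=\mathbb E_s\langle\nabla F_k(x+sp),p\rangle.$$
This is valid because $F_k$ is a differentiable Lipschitz function plus a quadratic. Unbiasedness of $g_{k+1}$ then implies
$$\mathbb E[F_k(x_{k+1})-F_k(x_k)]=-\eta\,\mathbb E\langle\tilde g_k,u_k/v_k\rangle.\tag{23}$$
The updates give $\tilde u_k=q(1-s_k\eta\lambda)u_k+\beta\tilde g_k$. Expand the square, and apply Young's inequality to the cross term containing $s_k$:
$$\|\tilde u_k\|_{1/v_k}^2\le q^2\big[(1-s_k\eta\lambda)^2+(s_k\eta\lambda)^2\big]\|u_k\|_{1/v_k}^2+2q\beta\langle\tilde g_k,u_k/v_k\rangle+2\beta^2\|\tilde g_k\|_{1/v_k}^2.$$
The bracket is independent of $u_k,v_k$, and its mean is $1-2\eta\lambda+4\eta^2\lambda^2\le1$. Take expectations, multiply by $\eta/(2q\beta)$, add (23), and use $q\ge1/2$. □

*Proof of Lemma 5.* We have
$$\sum_jp_{k,j}\nabla F(x_j)-m_k=q^{k+1}\sum_jp_{k,j}\nabla F(x_j)-\sum_j\beta q^{k-j}(g_j-\nabla F(x_j)).$$
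The first term has norm at most $q^{k+1}G$. The second has second moment at most $\beta G^2$, by orthogonality. The average expected norm is thus at most $G/(\beta T)+G\sqrt\beta\le2G\sqrt\beta$.

For the spread bound, let $\mathsf a$ have distribution $\mathbb P(\mathsf a=n)=\beta q^n$ for $n\ge0$. Cauchy–Schwarz gives
$$\|x_k-x_j\|^2\le(k-j)\sum_{i=j}^{k-1}\|x_{i+1}-x_i\|^2.$$
In the resulting bound for $R_k^2$, the coefficient of $\|x_{i+1}-x_i\|^2$ is
$$\mathbb E[\mathsf a\mathbf 1\{\mathsf a\ge k-i\}\mid\mathsf a\le k]\le\mathbb E[\mathsf a\mathbf 1\{\mathsf a\ge k-i\}].$$
The inequality holds because the integrand is nondecreasing in $\mathsf a$. Summing over $k>i$ gives at most $\mathbb E\mathsf a^2\le2/\beta^2$. □
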